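# The Critical Temperature of Thompson Sampling: Exact Regret with Fractional Posteriors and Misspecified Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) is usually run with a likelihood that did not generate the rewards. We determine the regret of TS, and of the variant $\alpha$-TS that raises the likelihood to a power $\alpha$, without assuming a correct model. Take a compact working model of finite or infinite dimension, or a one-parameter exponential family, with any prior of full support. Under mild conditions, every instance on which the model ranks the best arm first has a critical temperature $\alpha_c$, which does not depend on the prior. For $\alpha<\alpha_c$ the expected regret is asymptotic to an explicit multiple of $\log T$. For $\alpha\ge\alpha_c$ it is $T^{1-\alpha_c/\alpha+o(1)}$. At every temperature the regret distribution has tail exponent $\alpha_c/\alpha$. We identify $\alpha_c$ as the best constant in a one-sided form of the central condition of statistical learning. For smooth proper scoring rules, its worst-case value is exactly Vovk's mixability constant. On arbitrary parameter spaces, we obtain logarithmic regret from the central condition, identifiability and prior mass, with no Bernstein–von Mises theorem.

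## 1 Introduction

In a stochastic multi-armed bandit, an agent repeatedly chooses one of $K$ arms and observes a random reward from that arm alone. Its regret is the reward it loses by not always choosing the best arm. When the reward distributions belong to a known family, the optimal regret on a fixed instance grows like $\log T$, with a constant found by Lai and Robbins (1985) and Burnetas and Katehakis (1996).

Thompson sampling (Thompson, 1933) keeps a posterior for each arm, draws once from each, and plays the arm with the best draw. It can be run with any likelihood and any prior, but its frequentist theory is much narrower. The sharp results use explicit posteriors in particular families (Agrawal and Goyal, 2013; Korda et al., 2013; Honda and Takemura, 2014).

Jaiswal, Pati, Bhattacharya and Mallick (2023) widened the theory by sampling from a fractional posterior, in which the likelihood is raised to a power $\alpha$, called the temperature. For $\alpha<1$ they proved logarithmic regret under general priors, assuming a correct model and the conditions of a finite-sample Bernstein–von Mises (BvM) theorem. Their experiments also suggest that tempering reduces the risk of a very bad run.

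In statistics, a main reason to temper a posterior is that the model may be wrong (Grünwald, 2012; Bhattacharya et al., 2019). This suggests a basic question. Given a working model, a prior and arbitrary reward distributions, at which temperatures does TS work, and how badly does it fail at the others?

**Our contributions:** We answer this question with matching upper and lower bounds.

- Expected regret has a phase transition at an explicit temperature $\alpha_c$. We find the exact constant of $\log T$ below it and the exact power of $T$ above it (Theorem 2).
- The tail exponent of the regret is exactly $\alpha_c/\alpha$ (Theorem 3).
- The threshold is the best constant in a one-sided central condition (Lemma 1). As a consequence, mixability, which governs constant regret in prediction with expert advice (Vovk, 1998), also governs logarithmic regret of TS (Theorem 11).
- A sufficient condition holds on arbitrary parameter spaces (Theorem 4), and its temperature range cannot be enlarged (Proposition 5). For a correct model with bounded rewards, it asks only for prior mass near the truth.

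Section 2 describes the problem, the algorithm and earlier work. Section 3 gives the assumptions, the main results and a proof sketch. Section 4 computes $\alpha_c$ for several classes of models. Complete proofs are in Appendix B.

## 2 Problem setup

Arm $k\in[K]$ has a sequence of i.i.d. outcomes $X_{k,1},X_{k,2},\dots$ with law $P_k$ on a measurable space $\mathcal X$. The $K$ sequences are independent. The $n$th pull of arm $k$ reveals $X_{k,n}$ and pays $r(X_{k,n})$, where $r$ is integrable. We write $Qf=\int f\,dQ$.

Let $i_t$ be the arm played in round $t$, and let $N_k(T)$ be the number of pulls of arm $k$ in $T$ rounds. With $\Delta_k=\max_jP_jr-P_kr$, the regret is
$$R(T)=\sum_k\Delta_kN_k(T).$$
The instance is fixed as $T\to\infty$. The positive constants $C,c'$ may change from line to line and never depend on $T$, $n$ or $x$.

### 2.1 $\alpha$-Thompson Sampling

A *working model* consists of a parameter space $\Theta$, a prior $\Pi$, a jointly measurable loss $\ell_\theta(x)$, and a predicted mean reward $\mu(\theta)$. For a likelihood model, $\ell_\theta=-\log p_\theta$. Other losses give Gibbs posteriors (Bissiri et al., 2016). For $\alpha>0$, the $\alpha$-posterior of arm $k$ after $n\ge0$ pulls is
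$$\Pi_{k,n}(d\theta)\propto\exp\Big\{-\alpha\sum_{i=1}^n\ell_\theta(X_{k,i})\Big\}\,\Pi(d\theta).$$

**Algorithm 1 ($\alpha$-TS).** In each round $t=1,2,\dots$:

1. Draw $\theta_k(t)\sim\Pi_{k,N_k(t-1)}$, independently for $k\in[K]$.
2. Play the arm $i_t$ that maximizes $\mu(\theta_k(t))$, breaking ties by index.
3. Observe the outcome and update the posterior of arm $i_t$.

Standard TS is the case $\alpha=1$. No warm-up samples are used.

**Example 2.1 (A rare loss).** Run standard TS with the likelihood $N(\theta,1)$ and a Gaussian prior. Arm 1 pays $-10$ with probability $1/101$, and $1/10$ otherwise. Arm 2 is $N(-1,1)$.

Both arms have variance one, so the posteriors are exactly Gaussian and their credible intervals have the correct asymptotic coverage. Our results give $R(T)/\log T\to2$ in probability, as if the model were true. They also give $\mathbb ER(T)\ge T^{0.88}$ for all large $T$ (Section 4). Thus a correctly calibrated BvM approximation does not determine the expected regret.

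### 2.2 Related Works

Agrawal and Goyal (2013) analyze a Gaussian sampler for all rewards in $[0,1]$, which amounts to one safe temperature for one wrong model. Mazumdar et al. (2020) treat log-concave models, and Baudry et al. (2023) give sufficient conditions for a class of randomized policies. Roy et al. (2026) and Jaiswal et al. (2026) extend fractional-posterior analysis to Gaussian process and generalized linear bandits. Li (2013) proposed TS with general losses.

The closest work on exponents is that of Fan and Glynn (2024). They prove tail lower bounds for all asymptotically optimal policies. For KL-UCB built on a one-parameter exponential family, they obtain sharp tail exponents, show that misspecification can cause polynomial regret, and show that extra exploration protects against it. Our lower bound uses their change-of-measure method. Panda and Agrawal (2026) prove tail upper bounds for a nonparametric UCB algorithm and list TS as a direction for future work. Our main new step is a matching upper bound for posterior sampling in general, possibly wrong, models.

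Laws of large numbers for pull counts appear in Fan and Glynn (2022) and Han (2026). Wang (2026) proves one for a profile-likelihood variant of TS with a Gaussian working model. Dai et al. (2026) study the long-run beliefs and actions of misspecified TS.

| Work | Policy | Model must be correct | Result |
|---|---|---|---|
| Korda et al. (2013) | TS, exponential family, Jeffreys prior | Yes | Exact constant |
| Jaiswal et al. (2023) | $\alpha$-TS, general prior, BvM conditions | Yes | Upper bounds |
| Fan and Glynn (2024) | KL-UCB, exponential family | No | Tail exponents |
| Panda and Agrawal (2026) | Nonparametric UCB | Yes | Tail bounds, sharp in some classes |
| This paper | $\alpha$-TS, general model and prior | No | Exact threshold, constant and exponents |

*Table 1: Instance-dependent results.*

## 3 Regret Bounds

Our exact results need the following conditions. Compactness is removed in Theorem 4 and Proposition 10.

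**Assumption 3.1 (Working model).** The space $(\Theta,d)$ is a compact metric space, and $\Pi$ charges every nonempty open set. The function $\mu$ is continuous, and each of its local maxima is a global maximum. For some finite measurable $F\ge0$,
$$|\ell_\theta(x)-\ell_\vartheta(x)|\le F(x)\,d(\theta,\vartheta).$$

No differentiability or finite dimension is required. Adding a function of $x$ to the loss changes nothing, so we may take $\ell_{\theta_0}\equiv0$ for some $\theta_0$. Then $|\ell_\theta|\le CF$.

Let $\mathcal P$ be the set of laws $Q$ with $Qe^{\lambda F}<\infty$ for some $\lambda>0$. If all minimizers of $\theta\mapsto Q\ell_\theta$ have the same value of $\mu$, we call that value the *fitted mean* $m(Q)$. A *level* is a number $y\in(\inf\mu,\sup\mu)$.

**Assumption 3.2 (Instance).** Each $P_k$ lies in $\mathcal P$ and has a fitted mean $m_k$ that is a level. Moreover $m_1>m_2\ge\dots\ge m_K$, and $\Delta_k>0$ for $k\ge2$.

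The last condition says that the model ranks the truly best arm first. Our results on pull counts do not use it. They show that if a truly inferior arm is ranked first, the regret is linear at every temperature.

The cost of fitting data from $Q$ with a mean of at least $y$ is
$$g(Q,y)=\inf_{\mu(\theta)\ge y}Q\ell_\theta-\inf_{\theta\in\Theta}Q\ell_\theta. \tag{1}$$
For a correct likelihood model, this is the divergence in the Burnetas–Katehakis lower bound.

### 3.1 A one-sided central condition

Let $\mathcal Q(P)$ be the set of laws with a bounded density with respect to $P$. Define
$$\eta(P,y)=\inf\left\{\frac{\mathrm{KL}(Q\|P)}{g(Q,y)}:\ Q\in\mathcal Q(P),\ g(Q,y)>0\right\},\qquad \inf\emptyset=\infty. \tag{2}$$

The intuition is as follows. The first $n$ outcomes of an arm with law $P$ resemble $Q$ with probability about $e^{-n\mathrm{KL}(Q\|P)}$. The arm then waits about $e^{\alpha ng(Q,y)}$ rounds for a draw above $y$. The ratio in (2) compares these two rates.

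For a probability measure $w$ on $\Theta$, write $\ell_w=\int\ell_\vartheta\,w(d\vartheta)$.

**Lemma 1.** *Under Assumption 3.1, let $P\in\mathcal P$, let $y$ be a level, and let $\eta>0$. Then $\eta\le\eta(P,y)$ if and only if, for every $\theta\in\Theta$, there is a probability measure $w$ on $\{\mu\ge y\}$ such that*
$$Pe^{\eta(\ell_w-\ell_\theta)}\le1. \tag{3}$$

The usual central condition (van Erven et al., 2015) requires (3) with $w$ equal to a point mass at a risk minimizer. Here the comparator can be any average of optimistic parameters, and it can depend on $\theta$.

### 3.2 Main Results

The *critical temperature* of an instance is
$$\alpha_c=\eta(P_1,m_2).$$

**Theorem 2 (Phase transition).** *Under Assumptions 3.1 and 3.2, $\alpha$-TS has the following properties.*

*(i) For every $\alpha>0$ and $k\ge2$,*
$$\frac{N_k(T)}{\log T}\to\frac1{\alpha\,g(P_k,m_1)}\quad\text{in probability.}$$

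*(ii) If $\alpha<\alpha_c$, then*
$$\lim_{T\to\infty}\frac{\mathbb ER(T)}{\log T}=\frac1\alpha\sum_{k\ge2}\frac{\Delta_k}{g(P_k,m_1)}.$$

*(iii) If $\alpha\ge\alpha_c$, then*
$$\mathbb ER(T)=T^{1-\alpha_c/\alpha+o(1)}.$$

By (i), a typical run has logarithmic regret on both sides of the threshold. The transition comes from rare runs, which the next theorem quantifies. Let $M_k(T)=\sum_{i\ge k}N_i(T)$, and note that $R(T)$ is within constant factors of $M_2(T)$.

**Theorem 3 (Regret tail).** *Under Assumptions 3.1 and 3.2, let $k\ge2$ satisfy $m_{k-1}>m_k$. Suppose that $x_T/\log T\to\infty$ and $x_T\le(1-\varepsilon_0)T$ for some $\varepsilon_0>0$. Then, for every $\alpha>0$,*
$$\lim_{T\to\infty}\frac{\log\mathbb P(M_k(T)\ge x_T)}{\log x_T}=-\frac1\alpha\sum_{j<k}\eta(P_j,m_k).$$
*For $k=2$ the limit is $-\alpha_c/\alpha$.*

Halving $\alpha$ therefore doubles both the typical regret and the tail exponent. This is an exact asymptotic form of the trade-off seen in the experiments of Jaiswal et al. (2023).

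We next let $\Theta$ be any measurable space and allow the loss to take the value $+\infty$.

**Assumption 3.3 (Arbitrary models).** There are $\bar\eta,q>0$, numbers $m_1>m_2\ge\dots\ge m_K$, and $P_k$-almost surely finite functions $\ell_k^*$ with the following properties. Arm 1 is optimal. For each $k$, the excess loss $W_\theta=\ell_\theta-\ell_k^*$ satisfies:

- **(C1) Central condition.** $P_ke^{-\bar\eta W_\theta}\le1$ for all $\theta$.
- **(C2) Identifiability.** $\sup_{|\mu(\theta)-m_k|\ge\delta}P_ke^{-\bar\eta W_\theta/2}<1$ for every $\delta>0$.
- **(C3) Prior mass.** $\Pi(\theta:P_ke^{qW_\theta}\le e^\varepsilon)>0$ for every $\varepsilon>0$.

**Theorem 4.** *Under Assumption 3.3, let $\alpha<\alpha_q:=\bar\eta q/(\bar\eta+q)$. Then $\mathbb ER(T)=O(\log T)$. For each $s<\alpha_q/\alpha$ there is a constant $C$ such that $\mathbb P(R(T)\ge x)\le Cx^{-s}$ whenever $T\ge2$ and $x\ge C\log T$.*

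For a correct model, take $\ell_k^*$ to be the negative log-density of $P_k$. Then (C1) holds with $\bar\eta=1$. Condition (C2) says that the mean is continuous in Hellinger distance at $P_k$, which is automatic for bounded rewards. Condition (C3) asks for positive prior mass on Rényi balls of order $1+q$.

In particular, mass on the order-2 balls used by Jaiswal et al. (2023) suffices for $\alpha<1/2$. Mass on balls of every order suffices for all $\alpha<1$. This dependence on the order is necessary.

**Proposition 5.** *Let $q>0$ and $\alpha>q/(1+q)$. There is a two-armed instance with rewards in $\{0,1\}$, and a correct countable model satisfying Assumption 3.3 with $\bar\eta=1$, such that $\mathbb ER(T)\ge T^b$ for some $b>0$ and all large $T$.*

### 3.3 Proof sketch

Define the posterior probability of an optimistic draw, the odds against it, and the sum of these odds:
$$p_{k,n}(y)=\Pi_{k,n}(\mu>y),\qquad O_{k,n}(y)=\frac{1-p_{k,n}(y)}{p_{k,n}(y)},\qquad S_k(y)=\sum_{n\ge0}O_{k,n}(y).$$
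We omit $k$ when discussing one arm. The typical behavior of these quantities follows from a classical argument for misspecified posteriors (Berk, 1966).

**Lemma 6 (Concentration).** *Under Assumption 3.1, let an arm have law $Q\in\mathcal P$, and let $y$ be a level. Statements involving $m(Q)$ assume that it exists.*

*(a) The function $g(Q,\cdot)$ is continuous on the set of levels, and $g(Q,y)>0$ if $y>m(Q)$.*

*(b) If $0<c<\alpha g(Q,y)$, then $\mathbb P(p_n(y)>e^{-cn})\le Ce^{-c'n}$.*

*(c) If $y<m(Q)$, then $S(y)<\infty$ almost surely. If $y>m(Q)$ and $c>\alpha g(Q,y)$, then $\inf_ne^{cn}p_n(y)>0$ almost surely.*

Call a round *low* if all $K$ draws have $\mu\le y$. Let $Z(y)$ be the number of low rounds over the infinite horizon. Let $V_k(T,y)$ count the rounds $t\le T$ with $i_t=k$ and $\mu(\theta_k(t))>y$. For any set $I$ of arms,
$$\sum_{k\in I}N_k(T)\le Z(y)+\sum_{k\in I}V_k(T,y). \tag{4}$$

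The next two lemmas control these terms in any working model. We write $\xi_T$ for any family of nonnegative random variables with $\sup_T\mathbb P(\xi_T>x)\le Ce^{-c'x}$. Let $\mathcal G$ be the $\sigma$-field generated by all the outcome sequences.

**Lemma 7 (Overestimation).** *If $c>0$ and $\mathbb P(p_{k,n}(y)>e^{-cn})\le Ce^{-c'n}$, then*
$$V_k(T,y)\le c^{-1}\log T+\xi_T.$$

**Lemma 8 (Underestimation).** *We have $\mathbb E[Z(y)\mid\mathcal G]\le\min_jS_j(y)$. If $s_1,\dots,s_K\ge0$ have sum $s$, then for $x>0$,*
$$\mathbb P(Z(y)\ge x)\le C_s\,x^{-s}\prod_{j:s_j>0}\mathbb E(1+S_j(y))^{s_j}.$$

Lemma 8 builds on the odds comparison of Agrawal and Goyal (2013). It reduces the problem to moments of the posterior odds. At this point earlier analyses use an explicit posterior or a Gaussian approximation. We use (3) to compare each pessimistic parameter with its own average of optimistic parameters.

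**Lemma 9 (Anti-concentration).** *Under Assumption 3.1, let an arm have law $P\in\mathcal P$, and let $y<m(P)$ be a level. If $0<s<\eta(P,y)/\alpha$, then $\mathbb ES(y+\delta)^s<\infty$ for all sufficiently small $\delta>0$.*

Lemmas 6–9 give the upper bounds. For the lower bounds, we replace the best arms by near-minimizers in (2). The same lemmas show that these arms are then pulled only logarithmically often, so changing back to the original instance costs a polynomial factor in probability.

## 4 Examples

### Exponential families

The usual conjugate models have noncompact parameter spaces. Our exact results extend to them.

**Proposition 10.** *Let $\Theta$ be an open interval, $r(x)=x$, $\ell_\theta(x)=A(\theta)-\theta x$ and $\mu=A'$, where $A''$ is continuous and positive. Let $\Pi$ be any prior of full support for which the $\alpha$-posteriors are proper. Take $\mathcal P$ to be the laws whose moment generating function is finite near zero.*

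*Then fitted means are true means, and Theorems 2 and 3 hold under Assumption 3.2. With $\theta_y=\mu^{-1}(y)$ and $\Lambda_P(t)=\log Pe^{tX}$,*
$$\eta(P,y)=\sup\Big\{\eta\ge0:\ \Lambda_P\big(\eta(\theta-\theta_y)\big)\le\eta\big(A(\theta)-A(\theta_y)\big)\text{ for all }\theta<\theta_y\Big\}. \tag{5}$$

**Gaussian likelihood.** For $A(\theta)=\theta^2/2$ on $\mathbb R$, formula (5) becomes
$$\frac1{\alpha_c}=\sup_{\lambda>0}\frac2{\lambda^2}\Big[\log P_1e^{\lambda(m_2-X)}\Big]_+.$$
If $P_1=N(m_1,\sigma^2)$, then $\alpha_c=\sigma^{-2}$. If $P_1$ is a Laplace distribution, then $\alpha_c=0$, and the expected regret is $T^{1-o(1)}$ at every temperature.

In Example 2.1, choosing $Q=\delta_{-10}$ in (2) gives $\alpha_c\le2\log(101)/81<0.114$. Also $g(P_2,m_1)=1/2$. Theorem 2 now gives both claims made there.

**Poisson likelihood.** Let $A(\theta)=e^\theta$, and let $P_1$ be negative binomial with mean $m_1$ and variance $\varphi m_1$, where $\varphi>1$. Then
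$$\Lambda_{P_1}(t)=-\frac{m_1}{\varphi-1}\log\big(\varphi-(\varphi-1)e^t\big).$$
At $y=m_1$, the condition in (5) is $\Lambda_{P_1}(-\eta u)\le\eta m_1(e^{-u}-1)$ for all $u>0$. Expansion at $u=0$ forces $\eta\le1/\varphi$. At $\eta=1/\varphi$ the condition holds: comparing derivatives reduces it to $\varphi v^{\varphi-1}\le1+(\varphi-1)v^\varphi$ with $v=e^{-u/\varphi}$, which is the weighted AM–GM inequality.

By (2), $\eta(P_1,\cdot)$ is nonincreasing and left-continuous. Hence $\alpha_c\downarrow1/\varphi$ as $m_2\uparrow m_1$. Any overdispersion of this kind gives standard Gamma–Poisson TS polynomial regret once the gap is small enough.

### Correct models and convex models

Suppose that Assumptions 3.1 and 3.2 hold for a likelihood model, and let $\theta^*$ minimize $P_1\ell_\theta$. If the model is correct, then $P_1(p_\theta/p_{\theta^*})\le1$ for all $\theta$. Lemma 1 gives $\alpha_c\ge1$. Every $\alpha<1$ then attains exactly $1/\alpha$ times the Burnetas–Katehakis bound.

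The same inequality holds for an arbitrary $P_1$ if the set of densities is convex, by differentiation along segments from $p_{\theta^*}$ (Li, 1999). So convex models have $\alpha_c\ge1$ even when they are wrong.

An example is a Dirichlet process mixture for outcomes in $[0,1]$, with a positive continuous kernel, a compact mixing space and a base measure of full support. Its densities form a compact convex set in the supremum norm, and Assumption 3.1 holds with constant $F$.

### Proper scoring rules

Let $\mathcal X$ be finite, let $\Theta$ be the simplex of laws on $\mathcal X$, and let $\mu(\theta)=\theta r$. Assume that the loss is Lipschitz in $\theta$ and continuously differentiable in the interior. Assume that it is strictly proper, meaning that $Q\ell_\theta$ is minimized only at $\theta=Q$. Finally, assume that $\Phi(Q)=-Q\ell_Q$ has a positive definite Hessian, in directions tangent to the simplex, at every interior point. The Brier score is an example.

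The loss is *$\eta$-mixable* if, for every probability measure $w$ on $\Theta$, some $\theta$ satisfies
$$e^{-\eta\ell_\theta(x)}\ge\int e^{-\eta\ell_\vartheta(x)}\,w(d\vartheta)\qquad\text{for all }x.$$
Let $\eta_{\rm mix}$ be the supremum of such $\eta$.

**Theorem 11 (Mixability).** *Fix such a loss and any prior of full support. If $\alpha<\eta_{\rm mix}$, then $\mathbb ER(T)=O(\log T)$ for every reward function and every instance satisfying Assumption 3.2. If $\alpha>\eta_{\rm mix}$, there are a reward function and a two-armed instance with $\mathbb ER(T)=T^{b+o(1)}$ for some $b>0$.*

## 5 Concluding remarks and open problems

One number, the constant of a one-sided central condition, determines when posterior sampling has logarithmic expected regret, how fast the regret grows otherwise, and how heavy its tail is.

Several questions remain. At $\alpha=\alpha_c$ we prove only that the expected regret is $T^{o(1)}$. Our bounds concern fixed instances and do not give worst-case rates. For general noncompact models we have a sufficient condition but no exact formula, and the results of Honda and Takemura (2014) suggest that the tails of the prior may matter there. Finally, our proofs use a separate posterior for each arm. It is open whether a comparable threshold exists when arms share parameters.

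## Appendix A. Notations

For a single arm with outcomes $X_1,X_2,\dots$, we write
$$L_n(\theta)=\frac1n\sum_{i\le n}\ell_\theta(X_i),\qquad \bar F_n=\frac1n\sum_{i\le n}F(X_i),\qquad \bar X_n=\frac1n\sum_{i\le n}X_i.$$
For a level $y$, put $\Theta^+=\{\mu\ge y\}$ and $\Theta^-=\{\mu\le y\}$. Under Assumption 3.1 both sets are compact and nonempty. The condition on local maxima implies that $\Theta^+$ is the closure of $\{\mu>y\}$.

## Appendix B. Proofs

### Proof of Lemma 1

For every $P$-integrable $f$,
$$\log Pe^f=\sup_{Q\in\mathcal Q(P)}\{Qf-\mathrm{KL}(Q\|P)\}. \tag{6}$$
Jensen's inequality bounds the right side by the left. For the reverse inequality, take densities proportional to $e^{\min(f,M)}$ and let $M\to\infty$.

Fix $\theta$, and consider the real-valued function
$$(w,Q)\mapsto\eta Q(\ell_w-\ell_\theta)-\mathrm{KL}(Q\|P).$$
It is affine and weakly continuous in $w$ on the compact convex set of probability measures on $\Theta^+$. It is concave in $Q$ on the convex set $\mathcal Q(P)$. Under these conditions the minimax theorem of Fan (1953) gives $\min_w\sup_Q=\sup_Q\min_w$. With (6), this yields
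$$\min_w\log Pe^{\eta(\ell_w-\ell_\theta)}=\sup_Q\Big\{\eta\Big(\min_{\vartheta\in\Theta^+}Q\ell_\vartheta-Q\ell_\theta\Big)-\mathrm{KL}(Q\|P)\Big\}.$$
The supremum of the right side over $\theta$ is $\sup_Q\{\eta g(Q,y)-\mathrm{KL}(Q\|P)\}$. It is nonpositive exactly when $\eta\le\eta(P,y)$. ∎

### Proof of Lemma 6

The map $\theta\mapsto Q\ell_\theta$ is continuous. As $y'\uparrow y$, the compact sets $\{\mu\ge y'\}$ decrease to $\Theta^+$, which gives left continuity of $g(Q,\cdot)$. Right continuity holds because $\Theta^+$ is the closure of $\{\mu>y\}$. If $y>m(Q)$, the minimum over $\Theta^+$ is attained at a point that is not a global minimizer. This proves (a).

For a finite $\rho$-net $\{\theta_j\}$ of $\Theta$,
$$\sup_\theta|L_n(\theta)-Q\ell_\theta|\le\max_j|L_n(\theta_j)-Q\ell_{\theta_j}|+\rho(\bar F_n+QF).$$
Given $\varepsilon>0$, choose $\rho$ small. Chernoff's bound shows that the left side is at most $\varepsilon$ with probability at least $1-Ce^{-c'n}$. On this event, every measurable $E\subseteq\Theta$ satisfies
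$$\int_Ee^{-\alpha nL_n}d\Pi\le e^{-\alpha n(\inf_EQ\ell-\varepsilon)}.$$
If $E$ is open and nonempty, restricting to its open subset $\{Q\ell<\inf_EQ\ell+\varepsilon\}$ also gives
$$\int_Ee^{-\alpha nL_n}d\Pi\ge C^{-1}e^{-\alpha n(\inf_EQ\ell+2\varepsilon)}.$$
Applying these bounds to $\{\mu>y\}$ and $\Theta$, we obtain
$$C^{-1}e^{-\alpha n(g(Q,y)+3\varepsilon)}\le p_n(y)\le Ce^{-\alpha n(g(Q,y)-3\varepsilon)}.$$
Taking $\varepsilon$ small proves (b).

If $y<m(Q)$, then $\gamma=\min_{\Theta^-}Q\ell-\min_\Theta Q\ell$ is positive. On the same event, $1-p_n(y)\le Ce^{-\alpha n(\gamma-3\varepsilon)}$. Both claims in (c) now follow from the Borel–Cantelli lemma, since $p_n(y)>0$ for every $n$. ∎

### Proof of Lemma 7

Let $\tau$ be the number of indices $n\ge0$ with $p_{k,n}(y)>e^{-cn}$. If $\tau\ge x\ge1$, one such index is at least $x-1$. A union bound shows that $\tau$ has an exponential tail.

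At most $\tau+1+c^{-1}\log T$ indices satisfy $p_{k,n}(y)>1/T$, and arm $k$ is pulled at most once at each count $n$. Hence
$$V_k(T,y)\le c^{-1}\log T+1+\tau+U_T,$$
where $U_T$ counts the rounds $t\le T$ with $p_{k,N_k(t-1)}(y)\le1/T$ and $\mu(\theta_k(t))>y$. Given the past, each round contributes to $U_T$ with probability at most $1/T$. Therefore
$$\mathbb Ee^{U_T}\le\big(1+(e-1)/T\big)^T\le e^{e-1}.$$
Take $\xi_T=1+\tau+U_T$. ∎

### Proof of Lemma 8

Condition on $\mathcal G$, and choose $j$ attaining $S=\min_jS_j(y)$. We may assume $S<\infty$.

Arm $j$ is played whenever its draw is the only one above $y$. The draws in a round are conditionally independent, so
$$\mathbb P(t\text{ is low}\mid\mathcal G,\text{past})\le O_{j,N_j(t-1)}(y)\,\mathbb P(i_t=j\mid\mathcal G,\text{past}).$$
Each count is used by at most one pull. Thus
$$\sum_tO_{j,N_j(t-1)}(y)\,\mathbf 1\{i_t=j\}\le S.$$
It follows that, given $\mathcal G$ and the history up to any stopping time, the expected number of later low rounds is at most $S$. This includes the first claim.

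Put $b=\lfloor2S\rfloor+1$. Markov's inequality, applied at the start and after every $b$th low round, gives $\mathbb P(Z(y)\ge ib\mid\mathcal G)\le2^{-i}$. Hence
$$\mathbb P(Z(y)\ge x\mid\mathcal G)\le2^{1-x/(2S+1)}\le C_s\Big(\frac{1+S}x\Big)^s\le C_sx^{-s}\prod_{j:s_j>0}(1+S_j(y))^{s_j}.$$
The variables $S_j(y)$ are independent, because each depends only on the outcomes of arm $j$. Taking expectations completes the proof. ∎

### Proof of Lemma 9

Put $u=s\alpha$, and fix $\eta_0$ with $u<\eta_0<\eta(P,y)$.

*Step 1: a strict form of (3).* Let $\theta^*$ minimize $P\ell_\theta$. Then $\theta^*\in\Theta^+$, and $P(\ell_\theta-\ell_{\theta^*})$ is bounded below by a positive constant on $\Theta^-$. We have $|\ell_\theta-\ell_{\theta^*}|\le CF$ and $e^z\le1+z+z^2e^{|z|}/2$. Hence there are $\lambda,\kappa>0$ such that
$$Pe^{\lambda(\ell_{\theta^*}-\ell_\theta)}\le e^{-\kappa}\qquad\text{for all }\theta\in\Theta^-. \tag{7}$$

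For $\theta\in\Theta^-$, let $w^0_\theta$ be the measure given by Lemma 1 at $\eta_0$. Set
$$w_\theta=(1-\beta)w^0_\theta+\beta\delta_{\theta^*},\qquad a=\frac{u(1-\beta)}{\eta_0},\qquad b=\frac{u\beta}\lambda,$$
with $\beta\in(0,1)$ so small that $a+b<1$. Then
$$u(\ell_{w_\theta}-\ell_\theta)=a\,\eta_0(\ell_{w^0_\theta}-\ell_\theta)+b\,\lambda(\ell_{\theta^*}-\ell_\theta).$$
Hölder's inequality with weights $a$, $b$ and $1-a-b$, together with (3) and (7), gives
$$Pe^{u(\ell_{w_\theta}-\ell_\theta+3\rho F)}\le e^{-\kappa b}\Big(Pe^{3u\rho F/(1-a-b)}\Big)^{1-a-b}\le e^{-\kappa b/2}. \tag{8}$$
The last inequality holds for small $\rho>0$ by dominated convergence. Fix such a $\rho$. It does not depend on $\theta$.

*Step 2: a pathwise bound on the odds.* Cover $\Theta^+$ by finitely many balls of radius $\rho$ with centers in $\{\mu>y\}$. Each center has a neighborhood of radius at most $\rho$ that lies in $\{\mu>y+\delta\}$ for all small $\delta$. These finitely many neighborhoods have positive prior mass, so
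$$\int_{\mu>y+\delta}e^{-\alpha nL_n}d\Pi\ge C^{-1}\exp\Big\{-\alpha n\Big(\min_{\Theta^+}L_n+2\rho\bar F_n\Big)\Big\}.$$

Next cover $\Theta^-$ by open balls of radius $\rho$ with centers $\theta_1,\dots,\theta_J\in\Theta^-$. By compactness, they also cover $\{\mu\le y+\delta\}$ for small $\delta$. Thus
$$\int_{\mu\le y+\delta}e^{-\alpha nL_n}d\Pi\le\max_{j\le J}\exp\{-\alpha n(L_n(\theta_j)-\rho\bar F_n)\}.$$
For every $j$ we have $\min_{\Theta^+}L_n\le\int L_n\,dw_{\theta_j}$. Dividing the two bounds therefore gives
$$O_n(y+\delta)\le C\max_{j\le J}\exp\Big\{\alpha\sum_{i\le n}\big(\ell_{w_{\theta_j}}-\ell_{\theta_j}+3\rho F\big)(X_i)\Big\}.$$

*Step 3: summation.* Raise this inequality to the power $s$ and bound the maximum by a sum. Independence and (8) give
$$\mathbb EO_n(y+\delta)^s\le Ce^{-\kappa bn/2}.$$
Sum over $n$, using Minkowski's inequality if $s\ge1$ and subadditivity of $z\mapsto z^s$ if $s<1$. ∎

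### Proof of Theorem 3

*Upper bound.* For $j<k$, choose $0<s_j<\eta(P_j,m_k)/\alpha$, or $s_j=0$ if $\eta(P_j,m_k)=0$. Let $s=\sum_{j<k}s_j$. By Lemma 9, there is a level $y>m_k$ such that $\mathbb E(1+S_j(y))^{s_j}<\infty$ whenever $s_j>0$. Lemma 8 gives $\mathbb P(Z(y)\ge x)\le Cx^{-s}$.

Every arm $i\ge k$ has $g(P_i,y)>0$. By (4) and Lemmas 6(b) and 7, there is a constant $C_0$ such that
$$M_k(T)\le Z(y)+C_0\log T+\xi_T. \tag{9}$$
Consequently,
$$\mathbb P(M_k(T)\ge x)\le Cx^{-s}\qquad\text{for }T\ge2,\ x\ge3C_0\log T. \tag{10}$$
Let each $s_j$ increase to $\eta(P_j,m_k)/\alpha$.

*Lower bound.* We may assume that all the numbers $\eta(P_j,m_k)$, $j<k$, are finite. Choose $Q_j\in\mathcal Q(P_j)$ with $g(Q_j,m_k)>0$, and choose $0<c_j<\alpha g(Q_j,m_k)$. Each $Q_j$ lies in $\mathcal P$. By Lemma 6(a), there is a level $y<m_k$ with $c_j<\alpha g(Q_j,y)$ for all $j<k$.

Let $\mathbb Q$ be the law of the experiment in which $P_j$ is replaced by $Q_j$ for every $j<k$. Arm $k$ is unchanged, so Lemmas 6(c) and 8 give $Z(y)<\infty$ almost surely under $\mathbb Q$. Fix $\varepsilon>0$ and define
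$$n_j=\lceil(1+\varepsilon)c_j^{-1}\log t\rceil,\qquad \mathcal E_t=\{N_j(t)\le n_j\text{ for all }j<k\}.$$
By (4) and Lemmas 6(b) and 7, $\mathbb Q(\mathcal E_t)\to1$ as $t\to\infty$.

Generate the sampled values of $\mu$ by applying posterior quantile functions to independent uniform variables. The event $\mathcal E_t$ is then determined by these uniforms, the outcomes of the arms $i\ge k$, and the first $n_j$ outcomes of each arm $j<k$. Indeed, the decision to make pull $n_j+1$ is taken before its outcome is seen.

On the $\sigma$-field generated by these variables,
$$\log\frac{d\mathbb Q}{d\mathbb P}=\sum_{j<k}\sum_{i\le n_j}\log\frac{dQ_j}{dP_j}(X_{j,i}).$$
By the law of large numbers, this is at most $\sum_jn_j(\mathrm{KL}(Q_j\|P_j)+\varepsilon)$ with $\mathbb Q$-probability tending to one. Hence
$$\mathbb P(\mathcal E_t)\ge(1-o(1))\exp\Big\{-\sum_{j<k}n_j\big(\mathrm{KL}(Q_j\|P_j)+\varepsilon\big)\Big\}.$$

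Take $t=\lceil x_T/(1-\varepsilon_0)\rceil\le T$. For large $T$, the event $\mathcal E_t$ implies
$$M_k(T)\ge M_k(t)\ge t-\sum_{j<k}n_j\ge x_T.$$
It follows that
$$\liminf_{T\to\infty}\frac{\log\mathbb P(M_k(T)\ge x_T)}{\log x_T}\ge-(1+\varepsilon)\sum_{j<k}\frac{\mathrm{KL}(Q_j\|P_j)+\varepsilon}{c_j}.$$
Let $\varepsilon\downarrow0$ and $c_j\uparrow\alpha g(Q_j,m_k)$, and then optimize over each $Q_j$. ∎

### Proof of Theorem 2

*(i)* Take $y\in(m_2,m_1)$. Lemmas 6(c) and 8 give $Z(y)<\infty$ almost surely. For $0<c<\alpha g(P_k,y)$, inequality (4) and Lemmas 6(b) and 7 give
$$N_k(T)\le c^{-1}\log T+Z(y)+\xi_T.$$
Letting $y\uparrow m_1$ and $c\uparrow\alpha g(P_k,m_1)$ proves the upper bound in probability.

For the lower bound, take a level $y>m_1$ and $c>\alpha g(P_k,y)$. By Lemma 6(c), $\zeta=\inf_ne^{cn}p_{k,n}(y)$ is positive almost surely. Whenever the draw of arm $k$ exceeds $y$, so does the draw of the arm that is played. Therefore
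$$T\,\mathbb E\big[\zeta e^{-cN_k(T)}\big]\le\mathbb E\sum_{t\le T}p_{k,N_k(t-1)}(y)\le\sum_j\mathbb EV_j(T,y)=O(\log T).$$
The last step uses Lemmas 6(b) and 7, since $g(P_j,y)>0$ for every $j$. For each $\varepsilon>0$, Markov's inequality now shows that
$$cN_k(T)\ge(1-\varepsilon)\log T+\log\zeta$$
with probability tending to one. Let $\varepsilon\downarrow0$, $y\downarrow m_1$ and $c\downarrow\alpha g(P_k,m_1)$.

*(ii)* Since $\alpha<\alpha_c$, we can derive (9) for $M_2(T)$ with $s_1=1$. Then $\mathbb EZ(y)<\infty$ by Lemma 8. So each $N_k(T)/\log T$, $k\ge2$, is bounded by a constant plus a term that tends to zero in $L^1$. These ratios are uniformly integrable, and the convergence in (i) holds in $L^1$.

*(iii)* For $0<s<\alpha_c/\alpha\le1$, integrating (10) up to $T$ gives $\mathbb EM_2(T)=O(T^{1-s})$. If $\alpha_c=0$, use $M_2(T)\le T$. Conversely, Theorem 3 with $x_T=T/2$ gives
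$$\mathbb EM_2(T)\ge\tfrac T2\,\mathbb P(M_2(T)\ge T/2)=T^{1-\alpha_c/\alpha+o(1)}.$$
The claim follows because $R(T)$ is within constant factors of $M_2(T)$. ∎

### Proof of Theorem 4

Fix $u\in(\alpha,\alpha_q)$ and put $s=u/\alpha>1$. Define $v$ by $1/u=1/v+1/q$, so that $\alpha<v<\bar\eta$. Let $\delta=(m_1-m_2)/2$. Fix an arm $k$ and set
$$\Theta_{\rm far}=\{|\mu-m_k|\ge\delta\}.$$

By (C1), the convex function $t\mapsto\log P_ke^{-tW_\theta}$ is nonpositive on $(0,\bar\eta]$. By (C2), its value at $\bar\eta/2$ is bounded above by a negative constant on $\Theta_{\rm far}$. Convexity therefore gives $\kappa>0$ such that
$$P_ke^{-vW_\theta}\le e^{-\kappa}\qquad\text{for all }\theta\in\Theta_{\rm far}.$$
Choose $\varepsilon>0$ with $\gamma:=\kappa/v-\varepsilon/q>0$, and set
$$\Theta_{\rm near}=\{P_ke^{qW_\theta}\le e^\varepsilon\}.$$
This set has positive prior mass by (C3). It is disjoint from $\Theta_{\rm far}$, because at a common point Hölder's inequality would give
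$$1\le(P_ke^{-vW_\theta})^{u/v}(P_ke^{qW_\theta})^{u/q}\le e^{-u\gamma}.$$

Let $I_n$ and $J_n$ be the $\Pi$-integrals of $\exp\{-\alpha\sum_{i\le n}W_\theta(X_{k,i})\}$ over $\Theta_{\rm far}$ and $\Theta_{\rm near}$ respectively. Jensen's inequality for $z^{v/\alpha}$ and for $z^{-q/\alpha}$ gives
$$\mathbb EI_n^{v/\alpha}\le e^{-\kappa n},\qquad \mathbb EJ_n^{-q/\alpha}\le\Pi(\Theta_{\rm near})^{-q/\alpha}e^{\varepsilon n}.$$
In particular $J_n>0$ almost surely. The integral over all of $\Theta$ has mean at most one, so the posterior is well defined.

Such bounds are standard in proofs of fractional-posterior concentration (Walker and Hjort, 2001; Bhattacharya et al., 2019; Jaiswal et al., 2023). Combining them by Hölder's inequality also controls the odds:
$$\mathbb E(I_n/J_n)^s\le\Pi(\Theta_{\rm near})^{-s}e^{-u\gamma n}. \tag{11}$$

Take $y=(m_1+m_2)/2$. For arm 1 we have $O_{1,n}(y)\le I_n/J_n$, so $\mathbb ES_1(y)^s<\infty$. For $k\ge2$ we have $p_{k,n}(y)\le I_n/J_n$. Markov's inequality and (11) then verify the hypothesis of Lemma 7 with $c=\alpha\gamma/2$.

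By (4) and Lemmas 7 and 8, inequalities (9) and (10) hold for $M_2(T)$, and $\mathbb EZ(y)<\infty$. Since $u$ can be arbitrarily close to $\alpha_q$, both claims follow. ∎

### Proof of Proposition 5

Choose $q'>q$ with $\alpha>q'/(1+q')$. Let $\mathcal X=\{0,1,2,\dots\}$ and $r(x)=\mathbf 1\{x=1\}$. The arms are
$$P_1(x)=2^{-x}\ \ (x\ge1),\qquad P_2(0)=\tfrac34,\quad P_2(1)=\tfrac14.$$
The model contains $P_1$, $P_2$ and the following laws on $\{1,2,\dots\}$:

- a law $B$ with $B(1)=1/8$ and $B(x)\propto x^{-2}$ for $x\ge2$;
- for each $j\ge1$, a law $G_j$ proportional to $P_1(x)$ for $x\le j$ and to $2^{-x/q'}P_1(x)$ for $x>j$.

The normalizing constant of $G_j$ lies in $[1/2,1]$ and tends to one. Its mean reward is at least $1/2$. Give prior mass $1/4$ to each of $B$ and $P_2$, and divide the remaining mass among the $G_j$ in proportion to $2^{-j^2}$.

Conditions (C1) and (C2) hold because the model is correct and the rewards are bounded. Condition (C3) is immediate for arm 2. It holds for arm 1 because $q<q'$ implies $P_1[(P_1/G_j)^q]\to1$.

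With a fixed positive probability, round 1 plays arm 2 and observes $0$, and round 2 plays arm 1. The posterior of arm 2 is then a point mass at $P_2$. Suppose that arm 1 returns $x\ge2$. Comparing the $G_j$ with $B$ gives
$$\Pi_{1,1}(\mu\ge\tfrac14)\le C\,\frac{2^{-\alpha x/q'}+\sum_{j\ge x}2^{-j^2}}{(2^x/x^2)^\alpha}\le Cx^{2\alpha}2^{-\alpha x(1+1/q')}.$$
Choose the least $x\ge2$ for which the right side is at most $1/T$. Then
$$P_1(x)=T^{-q'/(\alpha(1+q'))+o(1)}.$$
Given this outcome, arm 2 is played in all remaining rounds with probability at least $(1-1/T)^T\ge1/4$. Hence
$$\mathbb ER(T)\ge T^{1-q'/(\alpha(1+q'))-o(1)},$$
and the limiting exponent is positive. ∎

### Proof of Proposition 10

If $Q$ has mean $z$, then $Q\ell_\theta=A(\theta)-\theta z$ is strictly convex with derivative $\mu(\theta)-z$. So a fitted mean exists exactly when $z$ is a level, and it then equals $z$. Also,
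$$g(Q,y)=\sup_{\theta\le\theta_y}Q(\ell_{\theta_y}-\ell_\theta).$$
This is zero if $z\ge y$, and equals $Q\ell_{\theta_y}-\inf Q\ell\in(0,\infty]$ if $z<y$. The conclusion of Lemma 6(a) follows. Combining the display with (2) and (6) gives (5).

The proofs of Theorems 2 and 3 use Assumption 3.1 only through Lemmas 6 and 9. We verify their remaining conclusions.

*Lemma 6(b) and (c).* Suppose $0<c<\alpha g(Q,y)$, so that $z<y$. Choose an open interval $E\subset\Theta$, a number $c_1>c$ and $\varepsilon>0$ such that $|\bar X_n-z|\le\varepsilon$ implies
$$\bar X_n<y\qquad\text{and}\qquad\alpha(L_n(\theta_y)-L_n(\theta))\ge c_1\ \text{ for all }\theta\in E.$$
On this event $L_n\ge L_n(\theta_y)$ on $\{\mu>y\}$, so $p_n(y)\le\Pi(E)^{-1}e^{-c_1n}$. Chernoff's bound proves (b).

If $z>y$, the same argument with the two sides exchanged shows that $1-p_n(y)$ decays exponentially almost surely. Hence $S(y)<\infty$.

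If $z<y$ is a level, then $\inf_\Theta L_n\to\inf_\Theta Q\ell$ almost surely, because the minimizer of $L_n$ is eventually $\mu^{-1}(\bar X_n)$. Bound the normalizing integral above by $e^{-\alpha n\inf L_n}$, and restrict the numerator of $p_n(y)$ to a short interval to the right of $\theta_y$. This gives the last claim in (c).

*Lemma 9.* Choose $u=s\alpha<\eta_0<\eta_1<\eta(P,y)$, and set
$$Y_n=\sup_{\theta\le\theta_y}n\big(L_n(\theta_y)-L_n(\theta)\big)\ge0.$$
For $\theta<\theta_y$, (2) and (6) give $Pe^{\eta_1(\ell_{\theta_y}-\ell_\theta)}\le1$. By Markov's inequality,
$$\mathbb P\big(n(L_n(\theta_y)-L_n(\theta))>t\big)\le e^{-\eta_1t}\qquad(t\ge0).$$
Each of these events has the form $\{\bar X_n<\text{constant}\}$. They are nested, so their union over $\theta$ satisfies the same bound. Thus $\mathbb P(Y_n>t)\le e^{-\eta_1t}$, and $\sup_n\mathbb Ee^{\eta_0Y_n}<\infty$.

Let $\theta^*=\mu^{-1}(m(P))$. On a compact neighborhood of $[\theta_y,\theta^*]$, the loss is Lipschitz with $F(x)=|x|+C$. Fix $\beta\in(0,1)$ and a small $\rho>0$. For small $\delta$, the numerator of the odds at $y+\delta$ is at most
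$$\exp\{-\alpha nL_n(\theta_y)+\alpha Y_n+\alpha n\rho\bar F_n\}.$$
By integrating over an interval just to the right of $\theta_y$, or over one around $\theta^*$, we see that the denominator is at least
$$C^{-1}\exp\big\{-\alpha n\big((1-\beta)L_n(\theta_y)+\beta L_n(\theta^*)+2\rho\bar F_n\big)\big\}.$$
Therefore
$$O_n(y+\delta)\le C\exp\Big\{\alpha Y_n+\alpha\sum_{i\le n}\big(\beta(\ell_{\theta^*}-\ell_{\theta_y})+3\rho F\big)(X_i)\Big\}.$$

Inequality (7) holds at the single point $\theta=\theta_y$ for some $\lambda,\kappa>0$. Put $a=u/\eta_0$ and $b=u\beta/\lambda$, and choose $\beta$ so that $a+b<1$. Choose $\rho$ as in (8). Hölder's inequality gives
$$\mathbb EO_n(y+\delta)^s\le C\big(\mathbb Ee^{\eta_0Y_n}\big)^ae^{-\kappa bn/2}\le Ce^{-\kappa bn/2}.$$
Summing over $n$ as in the proof of Lemma 9 completes the argument. ∎

### Proof of Theorem 11

Assumption 3.1 holds, and strict properness makes fitted means equal to true means. The function $D(Q,\theta)=Q\ell_\theta-Q\ell_Q$ is continuous. For interior $\theta$ it is the Bregman divergence of $\Phi$, since $\nabla\Phi(\theta)=-\ell_\theta$ in tangent directions.

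We use the following theorem of van Erven, Reid and Williamson (2012). A strictly proper loss that is continuous on the simplex and continuously differentiable in its interior is $\eta$-mixable if and only if
$$\Psi_\eta(Q)=\sum_xQ(x)\log Q(x)-\eta\Phi(Q)$$
is convex in the interior.

Suppose that the loss is $\eta$-mixable for some $\eta>\alpha$. The Bregman divergence of $\Psi_\eta$ is nonnegative, so
$$\eta D(Q,P)\le\mathrm{KL}(Q\|P)$$
for interior $P$ and $Q$. This extends to the boundary by mixing both laws with the uniform distribution and using convexity of KL. Since $\mu(P_1)>m_2$, we have $g(Q,m_2)\le D(Q,P_1)$. Hence $\alpha_c\ge\eta>\alpha$, and Theorem 2(ii) applies.

Now suppose that $\alpha>\eta_{\rm mix}$. Then $\Psi_\alpha$ is not convex. So there are an interior $Q$ and a tangent vector $v$ such that, with $H=\nabla^2\Phi(Q)$,
$$\sum_x\frac{v_x^2}{Q(x)}<\alpha\,v^\top Hv. \tag{12}$$
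Choose $r$ so that $(\theta-Q)r=(\theta-Q)^\top Hv$ for all $\theta$. For small $\varepsilon,t>0$, set
$$P_1=Q+(1+\varepsilon)tv,\qquad P_2=Q+tv.$$
This instance satisfies Assumption 3.2, and $Q\in\mathcal Q(P_1)$. As $t\to0$,
$$\mathrm{KL}(Q\|P_1)=\tfrac12(1+\varepsilon)^2t^2\sum_x\frac{v_x^2}{Q(x)}+o(t^2).$$

Let $\theta_t$ minimize $D(Q,\theta)$ subject to $\mu(\theta)\ge m_2$, that is, $(\theta-Q)^\top Hv\ge t\,v^\top Hv$. Since $D(Q,\theta_t)\le D(Q,P_2)\to0$, compactness and strict properness give $\theta_t\to Q$. Taylor's theorem and the Cauchy–Schwarz inequality yield
$$g(Q,m_2)=\big(\tfrac12+o(1)\big)(\theta_t-Q)^\top H(\theta_t-Q)\ge\big(\tfrac12+o(1)\big)t^2\,v^\top Hv.$$
By (12), for small $\varepsilon$ and then small $t$,
$$\alpha_c\le\frac{\mathrm{KL}(Q\|P_1)}{g(Q,m_2)}<\alpha.$$
Theorem 2(iii) gives the claim with $b=1-\alpha_c/\alpha>0$. ∎
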